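\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\thP}{\theta_{\mathrm P}}

\begin{document}

\title{The Optimal Latency Tail Exponent of Erasure-Coded Storage Without Queue Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic scheduling serves a request in an erasure-coded storage system from randomly chosen nodes, and needs no information about their queues. We ask how well any scheduler can do without such information, given Poisson requests, first-come-first-served nodes, independent service times and no cancellation. For arbitrary codes, placement and service time distributions, and any number of non-communicating dispatchers, we determine the largest exponential decay rate that the weighted latency tail probability of a fixed scheduler can have. A simple deterministic rule approaches this rate. It attains the rate for MDS codes when all dispatchers see the same mix of files. For such traffic and light-tailed service times satisfying a mild regularity condition, probabilistic scheduling has a strictly smaller rate unless a node is saturated by requests that cannot avoid it. For shifted exponential service we find the exact worst-case loss. In contrast, for comparable subexponential service times with eventually convex tails, probabilistic scheduling is asymptotically optimal among all feedback-free schedulers, including the constant. Finally, we give explicit conditions under which one parity chunk per file and a pairwise balanced placement achieve the best rate over all placements.
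\end{abstract}

\section{Introduction}

A storage system that uses an $(n,k)$ erasure code serves a file by reading $k$ chunks from different nodes. The slowest read determines the latency, so rare congestion at single nodes is seen by many users \cite{Dean}. The code also leaves a choice of which $k$ nodes to read. Making this choice from the current queue lengths requires a steady flow of reports from the nodes to every client or proxy that issues requests.

Probabilistic scheduling \cite{Xiang} needs no reports. It draws the $k$ nodes from a fixed distribution, which makes each node an M/G/1 queue. Aggarwal, Al-Abbasi, Fan and Lan \cite{Taming} used this to bound the weighted latency tail probability of heterogeneous files on heterogeneous nodes, and optimized the bound over access probabilities and placement. For Pareto file sizes, \cite{Pareto} showed that probabilistic scheduling has the same tail index as a pooled first-come-first-served server. The monograph \cite{Monograph} surveys this line of work. The paper \cite{Taming} closes by asking in which other settings probabilistic scheduling is optimal, and how it can be improved so as to become optimal. We answer both questions for \emph{feedback-free} schedulers, that is, schedulers which receive nothing from the nodes.

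Routing without feedback is a classical problem, studied mainly for mean delay and for one class of jobs that need one server each. Round robin is optimal for identical servers \cite{LiuRighter}, and balanced sequences are optimal for given routing fractions when they exist \cite{Hajek85,AGH}. Beyond such cases the optimal policy is not known. Periodic policies are optimal in many-server limits, where each queue becomes D/G/1 \cite{AGN,Anselmi}. For exponential servers, random routing loses at most a factor of two in mean response time \cite{PoF}. Numerical work shows that remembering arrival times can help \cite{Konovalov}, and \cite{Fidler} gives tail bounds for particular splitting rules. Large deviations are well studied for policies that do observe the queues, see for example \cite{StolyarRamanan,Duffy,VenkatLin}, and so are heavy tails \cite{Raaijmakers,Dyna}. We know of no earlier determination of the optimal tail exponent without feedback for heterogeneous nodes or restricted placement.

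Three features make the problem hard. A scheduler may use its entire history, so the input of a node need not be Poisson, renewal or even stationary. Files share nodes, so smoothing the input of one node pushes bursts onto others. Also, different dispatchers load the same node without seeing each other. Our results are as follows.

\begin{itemize}
\item We find the optimal tail exponent $\theta^*$ of a fixed feedback-free scheduler, for arbitrary codes, placement, service times and division of traffic among dispatchers (Theorem~\ref{main}). A deterministic \emph{least virtual backlog} rule approaches it. If all dispatchers see the same mix of files, $\theta^*$ does not depend on their number. If moreover the nodes are identical, redesigning the scheduler for each latency threshold does not improve the exponent (Theorem~\ref{tuned}).

\item For light tails and a common mix of files, we characterize when probabilistic scheduling attains $\theta^*$, assuming that the moment generating functions have open domains (Theorem~\ref{strict}). For shifted exponential service with rates $\alpha_j$ and shifts $\beta_j$, it loses at most a factor $1+\max_j(1+\alpha_j\beta_j)^2$ in the exponent, and this is tight (Theorem~\ref{ratio}).

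\item Suppose that the service time tails are eventually convex and that their integrals are subexponential and asymptotically proportional. Then a fixed probabilistic scheduler is within a factor $1+o(1)$ of every feedback-free scheduler, even one designed for the threshold (Theorem~\ref{heavy}).

\item For a common $(n,k)$ MDS code with $n>k$ and a common mix of files, we maximize the exponent jointly over placement and scheduling, when the system is large in an explicit sense and admits a pairwise balanced placement (Theorem~\ref{place}). The optimum does not depend on $n$.
\end{itemize}

Several tools are borrowed. Replacing a service time by its logarithmic moment generating function is the effective bandwidth idea \cite{Kelly}, used for static load balancing in \cite{KRT}. Exponential potentials come from online load balancing \cite{Aspnes}, and Lyapunov functions are used to prove optimality of decay rates in \cite{VenkatLin}. We also use Kingman's martingale bound \cite{Kingman}. The heavy-tailed lower bound combines the single big jump argument \cite{FKZ} with the convexity behind the principle that regular arrivals minimize delay \cite{Hajek83}.

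Section~II describes the model, and Section~III finds the optimal exponent. Section~IV compares it with probabilistic scheduling and treats heavy tails. Section~V optimizes the placement, Section~VI gives a numerical example, and Section~VII concludes.

\section{System Model}

There are $m$ nodes and $r$ files. File $i$ has a nonempty family $\cA_i$ of nonempty \emph{recovery sets} of nodes. For an $(n_i,k_i)$ MDS code placed on a set $S_i$ of $n_i$ nodes, $\cA_i$ consists of the $k_i$-subsets of $S_i$. Other families describe other codes, such as locally repairable ones.

There are $D$ dispatchers. Requests for file $i$ reach dispatcher $d$ as a Poisson process of rate $\lambda_{di}\ge0$, and these processes are independent. The rates $\lambda_i=\sum_d\lambda_{di}$ and $\lambda^{(d)}=\sum_i\lambda_{di}$ are positive, and $\lambda=\sum_i\lambda_i$. Traffic is \emph{evenly mixed} if $\lambda_{di}=s_d\lambda_i$ for shares $s_d$ that sum to one. This includes the case $D=1$.

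When a file-$i$ request arrives, its dispatcher chooses $A\in\cA_i$ and places one chunk request at each node of $A$. The latency $L_i$ is the time until all of them have been served. Nodes start empty, serve in order of arrival, and cancel nothing. Service times at node $j$ are independent copies of $X_j>0$ with finite mean $\mu_j$. They are independent across nodes and independent of the arrivals. For $\theta>0$ let
\[
M_j(\theta)=\E e^{\theta X_j},\qquad \kappa_j(\theta)=\log M_j(\theta)\in(0,\infty].
\]
We use the convention $0\cdot\infty=0$. With MDS codes and $D=1$ this is the model of \cite{Taming}.

A scheduler is \emph{feedback-free} if the choices of each dispatcher are functions of its own arrivals so far (times and file names) and of a random seed. Seeds may be shared, but are independent of arrivals and service times. Dispatchers may know all parameters of the system and have unlimited memory. By the \emph{schedule} we mean all arrivals together with all choices. It is independent of the sequence of service times at each node.

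\emph{Probabilistic scheduling} draws $A$ independently for each request, from a distribution $\pi_i$ on $\cA_i$. Node $j$ is then an M/G/1 queue with arrival rate
\[
\Lambda_j=\sum_i\lambda_i\sum_{A\ni j}\pi_i(A).
\]
Let $\cL$ be the polytope of all such vectors $\Lambda$.

The objective is the long-run fraction of late requests,
\[
P(x)=\limsup_{T\to\infty}\frac{\E\,\#\{\text{requests in $[0,T]$ with latency}\ge x\}}{\lambda T}.
\]
In steady state this is the weighted latency tail probability $\sum_i(\lambda_i/\lambda)\Pr(L_i\ge x)$ of \cite{Taming}. The \emph{tail exponent} of a scheduler is $\liminf_{x\to\infty}-x^{-1}\log P(x)$.

\section{Matching Bounds on the Tail Exponent}

Fix $\theta>0$, write $\kappa_j=\kappa_j(\theta)$, and let $J=\{j:\kappa_j<\infty\}$. Let $\Delta$ be the set of probability vectors on the $m$ nodes. For $q\in\Delta$ define
\begin{align}
g_i(q)&=\min\Big\{\sum_{j\in A}q_j\kappa_j:\ A\in\cA_i,\ A\subseteq J\Big\},\\
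H_d(q)&=\sum_i\lambda_{di}\big(e^{g_i(q)}-1\big),
\end{align}
with $\min\emptyset=\infty$, and let $H=\sum_dH_d$. If $q$ is read as a vector of node prices, then $g_i(q)$ is the cost of the cheapest way to read file $i$.

Call $\theta$ \emph{feasible} if there are vectors $c_1,\dots,c_D\in[0,\infty)^m$, called a \emph{witness}, such that
\begin{equation}\label{feas}
\sum_dc_{dj}\le\theta\ \ \forall j,\qquad H_d(q)\le q\cdot c_d\ \ \forall d,\ q\in\Delta.
\end{equation}
Let $\theta^*$ be the supremum of the feasible values, or $0$ if there are none. Summing over $d$ shows that feasibility implies
\begin{equation}\label{central}
H(q)=\sum_i\lambda_i\big(e^{g_i(q)}-1\big)\le\theta\qquad\forall q\in\Delta.
\end{equation}
For evenly mixed traffic \eqref{central} is also sufficient, with the witness $c_{dj}=s_d\theta$.

The \emph{least virtual backlog} (LVB) scheduler has as parameters a feasible $\theta$, a witness $c$, and a number $\eta>0$. Dispatcher $d$ keeps a counter $V_{dj}$ for each $j\in J$, initially zero.
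\begin{enumerate}
\item While $V_{dj}$ is positive, it decreases at rate $c_{dj}$.
\item A file-$i$ request is sent to the set $A\in\cA_i$, $A\subseteq J$, that minimizes $\sum_{j\in A}e^{\eta V_{dj}}$. Ties are broken by a fixed order.
\item For each $j\in A$, the counter $V_{dj}$ increases by $\kappa_j$.
\end{enumerate}
For MDS codes, step 2 picks the $k_i$ smallest counters in $S_i\cap J$, whatever $\eta$ is. A single dispatcher therefore just simulates queues with the deterministic \emph{effective service times} $\kappa_j(\theta)/\theta$ and joins those with the least work. Given $\theta$, it does not need the arrival rates.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] No feedback-free scheduler has tail exponent above $\theta^*$. More precisely, for each $\theta>\theta^*$ there are $C$ and $x_0$ such that, for every such scheduler and every $x\ge x_0$, some $y\in[x,Cx]$ has $P(y)>e^{-\theta y}$. This holds even if each dispatcher knows its own future arrivals.
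\item[(b)] For each $\theta\in(0,\theta^*)$ there are an LVB scheduler and a constant $C$ with $P(x)\le Ce^{-\theta x}$ for all $x$.
\item[(c)] Suppose that the codes are MDS, traffic is evenly mixed, and $\theta^*>0$. Then LVB with $\theta=\theta^*$ and $c_{dj}=s_d\theta^*$ has tail exponent exactly $\theta^*$.
\end{enumerate}
\end{theorem}

We first collect some facts about feasibility. For $0<\gamma<1$ put
\[
h_d(y;\gamma)=\lambda^{(d)}\big((1+y/\lambda^{(d)})^\gamma-1\big).
\]
This is increasing in $y$, and $h_d(y;\gamma)<\gamma y$ for $y>0$. If $c$ is a witness, concavity of $u\mapsto u^\gamma$ gives
\begin{equation}\label{slack}
\sum_i\lambda_{di}\big(e^{\gamma g_i(q)}-1\big)\le h_d(q\cdot c_d;\gamma).
\end{equation}

\begin{lemma}\label{basic}
The number $\theta^*$ is finite, and it is feasible if it is positive. Every $\theta\in(0,\theta^*)$ has a witness with strictly positive entries. If $\theta$ is infeasible, then for some $\tau<\infty$ it remains infeasible when each $X_j$ is replaced by $\min(X_j,\tau)$.
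\end{lemma}

\begin{proof}
Since $\kappa_j\ge\theta\mu_j$, the uniform $q$ in \eqref{central} gives $\lambda(e^{\theta\min_j\mu_j/m}-1)\le\theta$. Hence $\theta^*<\infty$.

Suppose that vectors $\kappa^{(n)}$ increase to $\kappa(\theta)$, and that \eqref{feas} has a solution for each $\kappa^{(n)}$. These solutions are bounded, so they have a limit point $c$. If all entries of $q$ are positive, the corresponding values of $g_i(q)$ increase to the value for $\kappa(\theta)$, finite or not. So $H_d(q)\le q\cdot c_d$ for these $q$. In particular every $g_i$ is finite, hence continuous, and the inequality extends to $\Delta$. Thus $\theta$ is feasible. Applied to feasible values increasing to $\theta^*$, this shows that $\theta^*$ is feasible. Applied to $\tau\uparrow\infty$, it proves the last statement.

Now let $c$ be a witness for $\theta^*$ and let $0<\gamma<1$. For small $\delta>0$,
\[
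h_d(y;\gamma)\le\gamma\big((1-\delta)y+\delta\theta^*/D\big)\quad\text{for }0\le y\le\theta^*.
\]
For $y\le\theta^*/D$ this follows from $h_d(y;\gamma)\le\gamma y$. On $[\theta^*/D,\theta^*]$ it follows from the strict inequality and compactness. Since $\kappa_j(\gamma\theta^*)\le\gamma\kappa_j(\theta^*)$, inequality \eqref{slack} shows that the numbers $\gamma((1-\delta)c_{dj}+\delta\theta^*/D)$ form a positive witness for $\gamma\theta^*$.
\end{proof}

The converse rests on the observation that every scheduler defines vectors $c_d$ which satisfy the second condition in \eqref{feas}.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Fix $\theta>\theta^*$ and take $\tau$ from Lemma~\ref{basic}. In this proof $\kappa_j$, $g_i$ and $H_d$ refer to the truncated service times. The set of $c\ge0$ with $H_d(q)\le q\cdot c_d$ for all $d$ and $q$ is closed and nonempty. So $\max_j\sum_dc_{dj}$ attains its minimum on this set. By infeasibility the minimum is $\theta+\epsilon$ for some $\epsilon>0$.

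Consider a time window of length $T$, and condition on the seeds. Let $R_{di}$ be the number of file-$i$ requests at dispatcher $d$ in the window, and let $N_{dj}$ be the number of chunk requests that this dispatcher sends to node $j$ in the window. Define
\[
c_{dj}=T^{-1}\log\E e^{\kappa_jN_{dj}}\in[0,\infty).
\]
Whatever the dispatcher does, $\sum_jq_j\kappa_jN_{dj}\ge\sum_ig_i(q)R_{di}$. By H\"older's inequality,
\begin{align*}
e^{Tq\cdot c_d}&=\prod_j\big(\E e^{\kappa_jN_{dj}}\big)^{q_j}\ge\E e^{\sum_jq_j\kappa_jN_{dj}}\\
&\ge\E e^{\sum_ig_i(q)R_{di}}=e^{TH_d(q)}.
\end{align*}
Hence $\sum_dc_{dj}\ge\theta+\epsilon$ for some node $j$.

Let $Z_j$ be the total truncated work sent to node $j$ in the window, minus $T$, and let $Z=\max_jZ_j$. Given the seeds, the dispatchers are independent of each other and of the service times. Therefore $\E e^{\theta Z_j}=\exp(T(\sum_dc_{dj}-\theta))$. After averaging over the seeds,
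\begin{equation}\label{grow}
\E e^{\theta Z}\ge e^{\epsilon T}.
\end{equation}

Given $x$, take $T=2\theta x/\epsilon$. Fix $a$ with $\theta a\ge\max\{\epsilon,\lambda(e^{2\theta\tau}-1)\}$. As $Z$ is at most $\tau$ times the number of requests in the window,
\[
\E[e^{\theta Z};Z>aT]\le e^{-\theta aT}\E e^{2\theta Z}\le1.
\]
Let $Y=\{x,x+1,\dots\}\cap[x,aT]$. Then \eqref{grow} gives
\[
e^{\epsilon T}\le e^{\epsilon T/2}+1+\sum_{y\in Y}e^{\theta(y+1)}\Pr(Z\ge y).
\]
If $Z\ge y>0$, some request of the window has latency at least $y$. So the upper long-run average of $\Pr(Z\ge y)$ over consecutive windows is at most $\lambda TP(y)$. If $P(y)\le e^{-\theta y}$ for all $y\in Y$, we obtain
\[
e^{\epsilon T}\le e^{\epsilon T/2}+1+e^\theta\lambda T(aT+1).
\]
This fails for large $T$. The claim follows with $C=2\theta a/\epsilon$.
\end{proof}

For achievability we show that LVB always makes the cheapest choice for a price vector $q$ determined by its counters. We then show that the counters control the real queues.

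\begin{proof}[Proof of Theorem~\ref{main}(b) and (c)]
Let $\theta$ have a positive witness $c$, and fix $0<\gamma<1$. We prove that for all small $\eta$,
\begin{equation}\label{goal}
P(x)\le Ce^{-\gamma\theta x}\quad\text{for all }x.
\end{equation}
Part (b) then follows from Lemma~\ref{basic}. In part (c) the scheduler does not depend on $\eta$, so \eqref{goal} holds for every $\gamma<1$, and part (a) gives equality.

\emph{Step 1: the counters.} Fix $d$ and write $V_j=V_{dj}$. Let $\bar\kappa=\max_{j\in J}\kappa_j$, $K=\sum_{j\in J}1/\kappa_j$ and $w_j=1/(K\kappa_j)$. Define
\[
F(V)=\frac1\eta\log\sum_{j\in J}w_je^{\eta V_j}\ge0,\qquad q_j=w_je^{\eta(V_j-F)},
\]
with $q_j=0$ outside $J$. Then $q\in\Delta$ is the gradient of $F$. Since $q_j\kappa_j$ is proportional to $e^{\eta V_j}$, the set $A$ that LVB chooses for file $i$ has $\sum_{j\in A}q_j\kappa_j=g_i(q)$. The resulting jump of $F$ is
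\[
\frac1\eta\log\Big(1+\sum_{j\in A}q_j(e^{\eta\kappa_j}-1)\Big)\le\zeta g_i(q),\quad \zeta=\frac{e^{\eta\bar\kappa}-1}{\eta\bar\kappa}.
\]
Put $y=q\cdot c_d\in[\min_jc_{dj},\theta]$. Between arrivals,
\[
\frac{dF}{dt}=-y+\sum_{j:V_j=0}q_jc_{dj}\le-y+\theta e^{-\eta F}.
\]
Let $\Phi=e^{\gamma F}$ and let $\mathcal G$ be the generator of $V$. If $\gamma\zeta<1$, then \eqref{slack} gives
\[
\mathcal G\Phi\le\Phi\,\big[h_d(y;\gamma\zeta)-\gamma y+\theta e^{-\eta F}\big].
\]
As $\eta\to0$ we have $\zeta\to1$, and $y$ stays in a fixed compact subset of $(0,\infty)$. So there is $\epsilon\in(0,\theta)$ such that $h_d(y;\gamma\zeta)-\gamma y\le-2\epsilon$ for all $d$, all such $y$, and all small $\eta$. Either $\theta e^{-\eta F}\le\epsilon$ or $\Phi<(\theta/\epsilon)^{\gamma/\eta}$. In both cases
\[
\mathcal G\Phi\le-\epsilon\Phi+\theta(\theta/\epsilon)^{\gamma/\eta}.
\]
Each counter is at most $\bar\kappa$ times a Poisson count, so Dynkin's formula applies. With $\Phi(0)=1$ it yields $\E\Phi(V(t))\le(\theta/\epsilon)^{1+\gamma/\eta}$ for all $t$. Since $\max_jV_j\le F+\eta^{-1}\log(K\bar\kappa)$,
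\begin{equation}\label{counter}
\E e^{\gamma\max_jV_{dj}(t)}\le C_0:=\frac\theta\epsilon\Big(\frac{\theta K\bar\kappa}{\epsilon}\Big)^{\gamma/\eta}.
\end{equation}

\emph{Step 2: the real queues.} Condition on the schedule. Let the chunk requests at node $j$ arrive at times $t_1<t_2<\cdots$, with service times $X^{(1)},X^{(2)},\dots$. The $n$th has sojourn time
\begin{equation}\label{lindley}
Q=\max_{l\le n}\big\{X^{(l)}+\dots+X^{(n)}-(t_n-t_l)\big\}.
\end{equation}
Let $U=\sum_dV_{dj}$, evaluated just after $t_n$. This sum gains $\kappa_j$ at each $t_l$ and decreases at rate at most $\theta$. Hence $U\ge(n-l+1)\kappa_j-\theta(t_n-t_l)$ for all $l\le n$, and
\[
\theta Q\le U+\max_{l\le n}\sum_{p=l}^n\big(\theta X^{(p)}-\kappa_j\big).
\]
As $l$ decreases, the exponential of the last sum is a martingale with mean one. Doob's inequality gives
\[
\Pr(Q\ge x\mid\text{schedule})\le\min\{1,e^{U-\theta x}\}\le e^{\gamma(U-\theta x)}.
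\]
Also $U\le\bar\kappa+\sum_d\max_jV_{dj}(t_n-)$. Let $k$ be the largest size of a recovery set, and take a union bound over the chunks of a request. Poisson arrivals see time averages, and the counters of different dispatchers are independent. So \eqref{counter} gives $P(x)\le ke^{\gamma\bar\kappa}C_0^De^{-\gamma\theta x}$, which is \eqref{goal}.
\end{proof}

For MDS codes only finitely many price vectors matter. For nonempty $B\subseteq J$ let
\[
f_i(B)=\big(k_i-|(S_i\cap J)\setminus B|\big)^+,\qquad K_B=\sum_{j\in B}\frac1{\kappa_j}.
\]
Thus $f_i(B)$ is the number of chunks that a file-$i$ request must read inside $B$.

\begin{corollary}\label{cuts}
For MDS codes, $\theta$ is feasible if and only if $|S_i\cap J|\ge k_i$ for all $i$ and there are $c_{dj}\ge0$ with $\sum_dc_{dj}\le\theta$ and
\begin{equation}\label{cutd}
\sum_i\lambda_{di}\big(e^{f_i(B)/K_B}-1\big)\le\frac1{K_B}\sum_{j\in B}\frac{c_{dj}}{\kappa_j}
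\end{equation}
for all $d$ and all nonempty $B\subseteq J$. For evenly mixed traffic, such $c$ exists if and only if
\begin{equation}\label{cut}
\sum_i\lambda_i\big(e^{f_i(B)/K_B}-1\big)\le\theta\quad\text{for all nonempty }B\subseteq J.
\end{equation}
\end{corollary}

\begin{proof}
Let $q^B_j=1/(\kappa_jK_B)$ on $B$ and $q^B_j=0$ elsewhere. Then $g_i(q^B)=f_i(B)/K_B$, so \eqref{cutd} is \eqref{feas} at $q=q^B$.

Conversely, given $q\in\Delta$, let $B_s=\{j\in J:q_j\kappa_j>s\}$, and integrate over those $s>0$ with $B_s\ne\emptyset$. Since $g_i(q)$ is the sum of the $k_i$ smallest values of $q_j\kappa_j$ on $S_i\cap J$, we have $g_i(q)=\int f_i(B_s)\,ds$. The vector $\int K_{B_s}q^{B_s}ds$ equals $q$ on $J$ and zero elsewhere. In particular $\int K_{B_s}ds\le1$. The function $e^u-1$ is convex and vanishes at zero, so
\[
H_d(q)\le\int K_{B_s}H_d(q^{B_s})\,ds\le q\cdot c_d.
\]
For the last statement, sum \eqref{cutd} over $d$ in one direction and take $c_{dj}=s_d\theta$ in the other.
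\end{proof}

Theorem~\ref{main} judges one scheduler over a range of thresholds. One may instead design a scheduler for each threshold, as in \cite{Taming}. Let $P^*(x)$ be the infimum of $P(x)$ over all feedback-free schedulers.

\begin{theorem}\label{tuned}
If all nodes have the same service time distribution and traffic is evenly mixed, then $P^*(x)=e^{-\theta^*x+o(x)}$ as $x\to\infty$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{main}(b). Fix $\theta>\theta^*$ and truncate the service times as in Lemma~\ref{basic}, so that $H(q)>\theta$ for some $q$. Let $a_i=\min_{A\in\cA_i}\sum_{j\in A}q_j$.

If a window of length $T$ contains $R_i$ file-$i$ requests, the node that receives most chunk requests receives at least $N=\lceil\sum_ia_iR_i\rceil$ of them. This node is determined by the schedule. Hence every scheduler has $P(x)\ge\Pr(Z'\ge x)/(\lambda T)$, where $Z'$ is a sum of $N$ independent truncated service times, minus $T$.

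For every real $s$, with $\kappa(s)$ the logarithmic moment generating function of a truncated service time,
\[
\lim_{T\to\infty}\frac1T\log\E e^{sZ'}=\psi(s):=\sum_i\lambda_i\big(e^{a_i\kappa(s)}-1\big)-s.
\]
The function $\psi$ is smooth and convex, with $\psi(0)=0<\psi(\theta)$. So we can choose $v\in(0,\psi'(\theta))$ with $\theta\psi'(\theta)-\psi(\theta)<\theta v$. The G\"artner--Ellis lower bound \cite{DZ} gives
\[
\Pr(Z'>vT)\ge e^{-T(\theta\psi'(\theta)-\psi(\theta))-o(T)}.
\]
With $T=x/v$ we get $P^*(x)\ge e^{-\theta x}$ for all large $x$.
\end{proof}

\section{Optimality of Probabilistic Scheduling}

\subsection{Light-Tailed Service Times}

Let $\thP$ be the supremum of those $\theta>0$ for which some $\Lambda\in\cL$ satisfies
\begin{equation}\label{prob}
\Lambda_j(M_j(\theta)-1)\le\theta\qquad\forall j,
\end{equation}
or $0$ if there are none. A positive supremum is attained, by compactness of $\cL$ and monotone convergence.

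This is the best tail exponent of probabilistic scheduling. Indeed, $(M_j(\theta)-1)/\theta$ is strictly increasing where it is finite. So under \eqref{prob}, the bound of \cite[Theorem~1]{Taming} gives $P(x)=O(e^{-\theta'x})$ for each $\theta'<\theta$. If \eqref{prob} fails at node $j$, Theorem~\ref{main}(a) applied to that node alone shows that the exponent is at most $\theta$. Theorem~\ref{main}(a) also gives $\thP\le\theta^*$.

\begin{theorem}\label{strict}
Suppose that traffic is evenly mixed, that $\thP>0$, and that each set $\{\theta:M_j(\theta)<\infty\}$ is open. Let $J=\{j:M_j(\thP)<\infty\}$. For $j\in J$, let $\lambda^0_j$ be the total rate of the files all of whose recovery sets inside $J$ contain $j$. Then $\thP=\theta^*$ if and only if
\begin{equation}\label{forced}
\lambda^0_j(M_j(\thP)-1)=\thP\quad\text{for some }j\in J.
\end{equation}
In particular, $\thP<\theta^*$ for MDS codes with $|S_i\cap J|>k_i$ for all $i$.
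\end{theorem}

\begin{proof}
Suppose that \eqref{forced} holds and $\theta>\thP$. The vector $q$ concentrated on $j$ has $H(q)\ge\lambda^0_j(M_j(\theta)-1)>\theta$. Hence $\theta^*=\thP$.

For the other direction put $\theta=\thP$, and take distributions $\pi_i$ that satisfy \eqref{prob}. Call $A$ \emph{used} by file $i$ if $\pi_i(A)>0$. Used sets lie in $J$, and for each of them Jensen's inequality gives
\begin{equation}\label{jensen}
e^{g_i(q)}-1\le e^{\sum_{j\in A}q_j\kappa_j}-1\le\sum_{j\in A}q_j(e^{\kappa_j}-1).
\end{equation}
Multiplying by $\lambda_i\pi_i(A)$ and summing,
\begin{equation}\label{chain}
H(q)\le\sum_{j\in J}q_j\Lambda_j(M_j(\theta)-1)\le\theta.
\end{equation}

Suppose that $H(q)=\theta$ for some $q$, with support $B$. Then all these inequalities are equalities. By strict convexity in \eqref{jensen}, each used set either misses $B$ or contains it, and in the second case $\kappa_j$ has a constant value $\kappa$ on $B$. The second case occurs, since $H(q)>0$. If file $i$ uses a set containing $B$, then $g_i(q)=\kappa$, so all its recovery sets inside $J$ contain $B$. Thus $\Lambda_j=\lambda_j^0$ for $j\in B$, and equality in \eqref{chain} gives \eqref{forced}.

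So if \eqref{forced} fails, then $\max_qH(q)<\thP$. For $\theta$ slightly above $\thP$ the set $J$ is unchanged and the $\kappa_j$, $j\in J$, are continuous. Hence \eqref{central} still holds, and $\theta^*>\thP$.
\end{proof}

\begin{remark}
Reoptimizing the access probabilities for each $x$ does not close the gap. Let $\theta>\thP$. By compactness there are finitely many pairs $(j,\ell)$ with $\ell(M_j(\theta)-1)>\theta$ such that each $\Lambda\in\cL$ has $\Lambda_j>\ell$ for one of them. The M/G/1 sojourn time increases stochastically with the arrival rate. Theorem~\ref{tuned}, applied to a single node, now gives $P(x)\ge e^{-\theta x}$ for all large $x$, uniformly over probabilistic schedulers.
\end{remark}

We next measure the gap for shifted exponential service times, the distribution adopted in \cite{Taming} on the basis of measurements. Here $M_j(\theta)=e^{\beta_j\theta}\alpha_j/(\alpha_j-\theta)$ for $\theta<\alpha_j$.

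\begin{theorem}\label{ratio}
For shifted exponential service times, and any codes, placement and division of traffic,
\[
\theta^*\le\Gamma\,\thP,\qquad \Gamma=1+\max_j(1+\alpha_j\beta_j)^2.
\]
For each value of $\max_j\alpha_j\beta_j$, the constant $\Gamma$ is the best possible. For exponential service times, $\Gamma=2$.
\end{theorem}

\begin{proof}
Let $\theta$ be feasible. By \eqref{central}, $\sum_i\lambda_ig_i(q)\le\theta$ for all $q$. The left side is the minimum of $\sum_{j\in J}q_j\kappa_j\Lambda_j$ over those $\Lambda\in\cL$ that vanish outside $J$. By the minimax theorem, one such $\Lambda$ has $\Lambda_j\kappa_j(\theta)\le\theta$ for all $j\in J$. To obtain \eqref{prob} at $\theta/\Gamma$, it suffices to show that
\begin{equation}\label{series}
M_j(\theta/\Gamma)-1\le\kappa_j(\theta)/\Gamma\qquad(j\in J).
\end{equation}
Put $u=\theta/\alpha_j<1$, $b=\alpha_j\beta_j$ and $a_n=\sum_{l=0}^nb^l/l!$. Then
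\[
M_j(\theta)=\sum_{n\ge0}a_nu^n,\qquad\kappa_j(\theta)=a_1u+\sum_{n\ge2}\frac{u^n}n.
\]
We have $a_n\le(1+b)a_{n-1}\le a_2a_{n-1}$. So for $n\ge2$, $na_n\le(2a_2)^{n-1}\le\Gamma^{n-1}$. This proves \eqref{series} term by term.

For tightness take one dispatcher and one file with an $(m,k)$ MDS code on $m$ identical nodes. Let the service time have mean $\mu$ and variance $\sigma^2$. The ratio $f_1(B)/|B|$ is largest for the full set of nodes. So $\theta^*$ and $\thP$ are the positive roots of
\[
\lambda(M(\theta)^{k/m}-1)=\theta\quad\text{and}\quad\frac{\lambda k}m(M(\theta)-1)=\theta.
\]
Let the load $\rho=\lambda k\mu/m$ increase to one. Expansion to second order gives
\[
\theta^*\sim\frac{2(1-\rho)\mu}{\sigma^2+k\mu^2/m},\qquad\thP\sim\frac{2(1-\rho)\mu}{\sigma^2+\mu^2}.
\]
As $m\to\infty$ with $k$ fixed, the limiting ratio tends to $1+\mu^2/\sigma^2=\Gamma$.
\end{proof}

\subsection{Heavy-Tailed Service Times}

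With heavy tails the answer is reversed. Let $\bar F_j(y)=\Pr(X_j>y)$ and $I_j(x)=\int_x^\infty\bar F_j(y)\,dy$. The next theorem covers, for example, Pareto service times with a common index above one. It also covers identical lognormal nodes, and identical Weibull nodes with shape below one.

\begin{theorem}\label{heavy}
Suppose that every $\bar F_j$ is convex on some interval $[y_c,\infty)$, and that $I_j(x)\sim b_jG(x)$, where $0<b_j<\infty$ and $G$ is the tail of a subexponential distribution. Suppose that some $\Lambda\in\cL$ is stable, meaning that $\Lambda_j\mu_j<1$ for all $j$. Then, as $x\to\infty$,
\[
P^*(x)\sim C^*G(x),\qquad C^*=\min_{\substack{\Lambda\in\cL\\ \text{stable}}}\ \frac1\lambda\sum_j\frac{b_j\Lambda_j^2}{1-\Lambda_j\mu_j}.
\]
Probabilistic scheduling with a minimizing $\Lambda$ has $P(x)\sim C^*G(x)$.
\end{theorem}

\begin{proof}
We use three standard facts \cite{Pakes,FKZ}. A subexponential tail satisfies $G(x+c)\sim G(x)$ for each fixed $c$. The stationary waiting time at a stable M/G/1 node with subexponential integrated tail has a tail asymptotic to $\Lambda_jI_j(x)/(1-\Lambda_j\mu_j)$. Adding an independent nonnegative variable with tail $o(G(x))$ does not change this asymptotic.

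Since $\bar F_j(x)\le I_j(x-1)-I_j(x)=o(G(x))$, the sojourn time has the same asymptotic as the waiting time. A union bound over chunks shows that the stated probabilistic scheduler has $P(x)\le(C^*+o(1))G(x)$. It remains to bound $P(x)$ from below, uniformly over schedulers.

Fix $\epsilon\in(0,1)$ and put $\nu_j=(1-\epsilon)\mu_j$. By the law of large numbers there is $c\ge0$ such that, for all $j$ and $\ell\ge1$, a sum of $\ell$ service times of node $j$ is at least $\ell\nu_j-c$ with probability at least $1-\epsilon$. Let $x$ be large, and condition on the schedule in $[0,T]$.

\emph{Step 1: a linear lower bound for big jumps.} Fix a node and drop its index. Let its chunk requests arrive at $t_1<\dots<t_N$. We ignore the node if $N<\epsilon T$. Otherwise put
\[
a=\max(T/N,\mu),\qquad h=a-\nu\ge\epsilon a,
\]
and define, for $\ell\ge0$ and $\ell<n\le N$,
\[
y_\ell=x+c+\ell h,\qquad y_{n\ell}=x+c+t_n-t_{n-\ell}-\ell\nu.
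\]
Let $\phi$ be minus the right derivative of $\bar F$. For $\ell\ge1$, evaluate the tangent at $y_\ell$ at the point $y_{n\ell}$:
\[
u_{n\ell}=\big[\bar F(y_\ell)-\phi(y_\ell)(t_n-t_{n-\ell}-\ell a)\big]^+.
\]
Then $u_{n\ell}\le v_\ell:=\bar F(y_\ell)+\ell a\phi(y_\ell)$. We have $\sum_{\ell\ge1}\bar F(y_\ell)\le I(x)/h$, and convexity gives $h\phi(y_\ell)\le\bar F(y_{\ell-1})-\bar F(y_\ell)$. Summation by parts yields
\[
\sum_{\ell\ge1}v_\ell\le\frac{I(x)}h+\frac ah\Big(\bar F(x)+\frac{I(x)}h\Big)\le\delta,
\]
where $\delta=\max_j\{\bar F_j(x)/\epsilon+2I_j(x)/(\epsilon^2\mu_j)\}$. This $\delta$ does not depend on the schedule, and it tends to zero as $x\to\infty$. Moreover $u_{n\ell}\le\bar F(y_{n\ell})$. For $y_{n\ell}\ge y_c$ this is convexity, and otherwise it holds because $\delta\le\bar F(y_c)$ for large $x$.

\emph{Step 2: late requests.} Fix $n$. Using independent coins, choose for each $1\le\ell<n$ a subevent $B_\ell$ of $\{X^{(n-\ell)}>y_{n\ell}\}$ with probability exactly $u_{n\ell}$. Let $E_\ell$ be the event that $B_\ell$ occurs, that none of $B_1,\dots,B_{\ell-1}$ occurs, and that
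\[
X^{(n-\ell+1)}+\dots+X^{(n)}\ge\ell\nu-c.
\]
The events $E_\ell$ are disjoint. By \eqref{lindley}, on each of them chunk request $n$ has sojourn time at least $x$. Since $B_\ell$ is independent of the other two requirements, their union has probability between $(1-\epsilon-\delta)\sum_\ell u_{n\ell}$ and $\delta$.

The unions that belong to the different chunks of one file request are independent. By Bonferroni's inequality, the conditional expected number of late requests is at least
\begin{equation}\label{late}
(1-m\delta)(1-\epsilon-\delta)\sum_{\text{nodes}}\ \sum_{n,\ell}u_{n\ell}.
\end{equation}

\emph{Step 3: averaging.} For $\ell<N$ we have $\sum_{n>\ell}(t_n-t_{n-\ell})\le\ell T\le\ell Na$. Hence
\[
\sum_{n>\ell}u_{n\ell}\ge N\bar F(y_\ell)-\ell v_\ell\ge N\bar F(y_\ell)-\ell\delta.
\]
Sum this over $1\le\ell\le\ell_0=\lfloor T^{1/3}\rfloor$, and use
\[
h\sum_{\ell=1}^{\ell_0}\bar F(y_\ell)\ge I(y_1)-I(y_{\ell_0+1}).
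\]
Here $y_{\ell_0+1}\ge\epsilon\mu T^{1/3}$ and $y_1\le x+c'$, where $c'=c+1/\epsilon+\max_j\mu_j$. Define the continuous functions
\[
\psi_j^\epsilon(z)=\frac{(z-\epsilon)^+}{\max(1/z,\mu_j)-\nu_j},\qquad\psi^\epsilon_j(0)=0.
\]
For every node $j$, including the ignored ones, its term in \eqref{late} satisfies
\[
\frac1T\sum_{n,\ell}u_{n\ell}\ge\psi_j^\epsilon(N_j/T)\big(I_j(x+c')-o(1)\big)-o(1)
\]
as $T\to\infty$, with error terms that do not depend on the schedule.

The empirical request rates converge, so the distance from $(N_j/T)_j$ to $\cL$ tends to zero almost surely. Fatou's lemma gives, for every scheduler,
\[
P(x)\ge\frac{(1-m\delta)(1-\epsilon-\delta)}\lambda\min_{\Lambda\in\cL}\sum_j\psi_j^\epsilon(\Lambda_j)I_j(x+c').
\]
Therefore
\[
\liminf_{x\to\infty}\frac{P^*(x)}{G(x)}\ge\frac{1-\epsilon}\lambda\min_{\Lambda\in\cL}\sum_jb_j\psi_j^\epsilon(\Lambda_j).
\]
As $\epsilon\downarrow0$, $\psi_j^\epsilon(z)$ increases to $z^2/(1-z\mu_j)$ if $z\mu_j<1$, and to infinity otherwise. On a compact set, the minima of an increasing family of continuous functions converge to the minimum of the limit. So the right side tends to $C^*$.
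\end{proof}

\section{Optimizing Chunk Placement}

Suppose now that all files use an $(n,k)$ MDS code and that traffic is evenly mixed. Let $K(\theta)=\sum_j1/\kappa_j(\theta)$, with $1/\infty=0$, and define
\[
\bar\theta=\sup\big\{\theta>0:\ \lambda\big(e^{k/K(\theta)}-1\big)\le\theta\big\},
\]
or $\bar\theta=0$ if the set is empty. Taking $B=J$ in \eqref{cut} shows that $\theta^*\le\bar\theta$ for every $n$ and every placement. We show that $n=k+1$ can already reach this bound.

Assume that $\bar\theta>0$, and remove any node with $\kappa_j(\bar\theta)=\infty$. Evaluate $\kappa_j$ and $K$ at $\bar\theta$, and put
\[
\bar\kappa=\max_j\kappa_j,\qquad p_j=\frac1{K\kappa_j},\qquad\epsilon=\frac1{8k}.
\]
Let $S$ be the random set that equals $S_i$ with probability $\lambda_i/\lambda$. Call the placement \emph{balanced} if, for all $j\ne j'$,
\[
1-\epsilon\le\frac{\Pr(j,j'\in S)}{n(n-1)p_jp_{j'}}\le1+\epsilon.
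\]

\begin{theorem}\label{place}
In this setting, suppose that $n>k$, $\max_jp_j\le\epsilon$ and $K\ge2kn^2e^{\bar\kappa}$. Then every balanced placement has $\theta^*=\bar\theta$. Together with LVB, it therefore has the largest tail exponent over all placements, all code lengths $n$, and all feedback-free schedulers.
\end{theorem}

\begin{proof}
By monotone convergence, $\lambda(e^{k/K}-1)\le\bar\theta$. Fix a nonempty set $B$, and let
\[
p=K_B/K,\qquad Y=|S\cap B|,\qquad f=(Y-n+k)^+.
\]
By Corollary~\ref{cuts} it suffices to show that $\E e^{f/K_B}\le e^{k/K}$.

The function $\varphi(u)=(e^u-1)/u=\int_0^1e^{su}ds$ is increasing, and $\varphi(u+v)\le e^v\varphi(u)$ for $v\ge0$. Since $f\le k$ and $f\le|B|\le\bar\kappa K_B$,
\begin{align*}
\E e^{f/K_B}-1&\le\frac{\E f}{Kp}\,\varphi\big(\min(\bar\kappa,k/K_B)\big)\\
&\le\big(e^{k/K}-1\big)\frac{\E f}{kp}\min\big(e^{\bar\kappa},e^{k(1-p)/K_B}\big).
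\end{align*}
So we need either $\E f\le kpe^{-\bar\kappa}$ or $\E f\le kpe^{-k(1-p)/K_B}$.

Suppose that $K_B<2k^2$. Then $p\le ke^{-\bar\kappa}/n^2$. As $n>k$, we have $f\le Y(Y-1)/2$. Balance gives $\E f\le n^2p^2\le kpe^{-\bar\kappa}$.

Suppose that $K_B\ge2k^2$. For integers $0\le Y\le n$,
\[
f\le\frac{kY}n-\frac{Y(n-Y)}{n(n-1)}.
\]
Indeed, $kY/n-f$ equals $kY/n$ when $Y\le n-k$, and $(n-k)(n-Y)/n$ otherwise. Balance gives $\E[Y(n-Y)]\ge(1-\epsilon)n(n-1)p(1-p)$. Summing the balance condition over $j'\neq j$ gives
\[
(1-2\epsilon)np_j\le\Pr(j\in S)\le(1+\epsilon)np_j.
\]
Apply the upper bound on $B$ and the lower bound on its complement to get
\[
\E Y/n-p\le\min\{\epsilon p,2\epsilon(1-p)\}\le3\epsilon p(1-p).
\]
Since $\epsilon+3k\epsilon\le1/2$,
\[
\E f\le kp-\tfrac12p(1-p)\le kpe^{-(1-p)/(2k)}\le kpe^{-k(1-p)/K_B}.
\]
This completes the proof.
\end{proof}

For example, take identical shifted exponential nodes, with $n$, $k$ and a stable chunk rate $\Lambda=\lambda k/m$ held fixed. As $m$ grows, $\bar\theta$ increases to the positive root of $\Lambda\kappa(\theta)=\theta$, which is the exponent of a node with deterministic arrivals. So $\bar\kappa$ stays bounded, and the size conditions hold for all large $m$. For each such $m$, place the files on independent uniform $n$-sets. By the law of large numbers, this placement is balanced with probability tending to one as $\max_i\lambda_i/\lambda\to0$. The D/G/1 limit was obtained for mean waiting time in \cite{AGN}, where every job may use every server. For the tail exponent, one spare chunk per file gives enough freedom.

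\section{Numerical Results}

We evaluate the formulas for $m=12$ nodes and a $(7,4)$ code, the dimensions used in \cite{Taming}. The nodes are exponential with rate $\alpha$ and load $\rho$. There is one file on each $7$-subset of nodes, and all files have the same rate. With $u=\theta/\alpha$, each entry of Table~\ref{tab} is the positive root of
\[
\frac\rho s\big((1-u)^{-s}-1\big)=u.
\]
Probabilistic scheduling corresponds to $s=1$. If each file has its own dispatcher, the binding constraints in \eqref{cutd} are those with $B=S_i$, and $s=4/7$. For evenly mixed traffic, evaluating \eqref{cut} for $|B|=1,\dots,12$ shows that the full set is binding at these loads, so $s=4/12$. The last column is the many-node limit $s\to0$.

\begin{table}[ht]
\centering
\caption{Optimal tail exponents in units of $\alpha$}
\label{tab}
\begin{tabular}{ccccc}
\hline\hline
Load & Probabilistic & One dispatcher & Evenly & Many-node\\
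$\rho$ & scheduling & per file & mixed & limit\\ \hline
0.5 & 0.50 & 0.60 & 0.67 & 0.80\\
0.8 & 0.20 & 0.25 & 0.29 & 0.37\\
0.9 & 0.10 & 0.13 & 0.15 & 0.19\\ \hline\hline
\end{tabular}
\end{table}

At load $0.8$, LVB raises the exponent by about $45\%$ without any message from the nodes. Dividing the requests among dispatchers at random preserves this gain. Dividing them by file loses almost half of it, whichever feedback-free scheduler is used.

\section{Conclusions}

We determined the optimal latency tail exponent of erasure-coded storage without queue feedback, and gave a deterministic scheduler that approaches it. Under the hypotheses of Section~IV, probabilistic scheduling is asymptotically optimal for heavy tails, while for light tails it is optimal only when some node is saturated by traffic that has no alternative.

Two questions remain open for light tails. For unequal nodes we have not found the exponent of $P^*(x)$, where the scheduler is designed for a single threshold. Theorem~\ref{main}(a) shows only that an exponent above $\theta^*$ cannot hold throughout a wide range of thresholds. Also, our results concern exponents. The constant in our upper bound grows exponentially with the number of dispatchers, and we do not know the best constant.

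\begin{thebibliography}{99}

\bibitem{Dean} J. Dean and L. A. Barroso, ``The tail at scale,'' \emph{Commun. ACM}, vol. 56, no. 2, 2013.

\bibitem{Xiang} Y. Xiang, T. Lan, V. Aggarwal, and Y.-F. R. Chen, ``Joint latency and cost optimization for erasure-coded data center storage,'' \emph{IEEE/ACM Trans. Netw.}, vol. 24, no. 4, 2016.

\bibitem{Taming} V. Aggarwal, A. O. Al-Abbasi, J. Fan, and T. Lan, ``Taming tail latency for erasure-coded, distributed storage systems,'' arXiv:1703.08337, 2017.

\bibitem{Pareto} V. Aggarwal and T. Lan, ``Tail index for a distributed storage system with Pareto file size distribution,'' arXiv:1607.06044, 2016.

\bibitem{Monograph} V. Aggarwal and T. Lan, ``Modeling and optimization of latency in erasure-coded storage systems,'' arXiv:2005.10855, 2020.

\bibitem{LiuRighter} Z. Liu and R. Righter, ``Optimal load balancing on distributed homogeneous unreliable processors,'' \emph{Oper. Res.}, vol. 46, no. 4, 1998.

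\bibitem{Hajek85} B. Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol. 10, no. 4, 1985.

\bibitem{AGH} E. Altman, B. Gaujal, and A. Hordijk, ``Balanced sequences and optimal routing,'' \emph{J. ACM}, vol. 47, no. 4, 2000.

\bibitem{AGN} J. Anselmi, B. Gaujal, and T. Nesti, ``Control of parallel non-observable queues: Asymptotic equivalence and optimality of periodic policies,'' \emph{Stochastic Systems}, vol. 5, no. 1, 2015.

\bibitem{Anselmi} J. Anselmi, ``Asymptotically optimal open-loop load balancing,'' \emph{Queueing Systems}, vol. 87, 2017.

\bibitem{PoF} J. Anselmi and B. Gaujal, ``The price of forgetting in parallel and non-observable queues,'' \emph{Performance Evaluation}, vol. 68, no. 12, 2011.

\bibitem{Konovalov} M. Konovalov and R. Razumchik, ``Improving routing decisions in parallel non-observable queues,'' \emph{Computing}, vol. 100, 2018.

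\bibitem{Fidler} M. Fidler and Y. Jiang, ``Non-asymptotic delay bounds for $(k,l)$ fork-join systems and multi-stage fork-join networks,'' arXiv:1512.08354, 2015.

\bibitem{StolyarRamanan} A. L. Stolyar and K. Ramanan, ``Largest weighted delay first scheduling: Large deviations and optimality,'' \emph{Ann. Appl. Probab.}, vol. 11, no. 1, 2001.

\bibitem{Duffy} K. Duffy, E. A. Pechersky, Y. M. Suhov, and N. D. Vvedenskaya, ``Using estimated entropy in a queueing system with dynamic routing,'' Hamilton Institute preprint, 2005.

\bibitem{VenkatLin} V. J. Venkataramanan and X. Lin, ``On the queue-overflow probability of wireless systems: A new approach combining large deviations with Lyapunov functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 10, 2013.

\bibitem{Raaijmakers} Y. Raaijmakers, S. Borst, and O. Boxma, ``Fork-join and redundancy systems with heavy-tailed job sizes,'' arXiv:2105.13738, 2021.

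\bibitem{Dyna} Z. Li, M. Harchol-Balter, and A. Scheller-Wolf, ``DynaSPLIT: Strong tail-optimal scheduling for the M/G/n with heavy-tailed job sizes,'' arXiv:2610.17329, 2026.

\bibitem{Kelly} F. P. Kelly, ``Notes on effective bandwidths,'' in \emph{Stochastic Networks: Theory and Applications}. Oxford Univ. Press, 1996.

\bibitem{KRT} J. Kleinberg, Y. Rabani, and \'E. Tardos, ``Allocating bandwidth for bursty connections,'' \emph{SIAM J. Comput.}, vol. 30, no. 1, 2000.

\bibitem{Aspnes} J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, ``On-line routing of virtual circuits with applications to load balancing and machine scheduling,'' \emph{J. ACM}, vol. 44, no. 3, 1997.

\bibitem{Kingman} J. F. C. Kingman, ``A martingale inequality in the theory of queues,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 60, 1964.

\bibitem{FKZ} S. Foss, D. Korshunov, and S. Zachary, \emph{An Introduction to Heavy-Tailed and Subexponential Distributions}, 2nd ed. Springer, 2013.

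\bibitem{Hajek83} B. Hajek, ``The proof of a folk theorem on queuing delay with applications to routing in networks,'' \emph{J. ACM}, vol. 30, no. 4, 1983.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\bibitem{Pakes} A. G. Pakes, ``On the tails of waiting-time distributions,'' \emph{J. Appl. Probab.}, vol. 12, no. 3, 1975.

\end{thebibliography}

\end{document}
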